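\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{Query-Driven Partition Trees in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to fit a partition tree on $n$ points to an unknown distribution of range queries. Fotakis, Kalavas and Psarros obtained an expected visiting number within $O(\log n)$ of the optimum from $\tilde O(n)$ sampled queries in $\tilde O(n^3)$ time. Our first contribution reaches this guarantee, with constant probability and for every range space, from fewer than $n$ samples in $O(n\log n)$ time, where testing a query against a tree node counts as one step. Both bounds are optimal. For halfplanes, disks, three-dimensional halfspaces and boxes of fixed dimension, the total time is $\tilde O(n)$ with the tests included. If only membership tests are available, the time is $O(n^2)$, which is optimal up to logarithmic factors. Our second contribution shows that the factor $\log n$ is not caused by a shortage of samples: $O(\eps^{-3}n\log^2 n)$ queries suffice to find, in exponential time, a tree within $1+\eps$ of the optimum.
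\end{abstract}

\section{Introduction}
In range searching, a set $P$ of $n$ points is stored so that the points lying in a query range $q$ can be reported or counted quickly. When memory must stay close to linear, the usual tool is a partition tree, which divides $P$ recursively into smaller subsets. A search descends from a node only if the range cuts the subset of that node, and the number of nodes it inspects is called the visiting number. In the worst case this number is polynomial in $n$, already for halfplanes~\cite{CW89}.

The queries that a system receives may be much easier than the worst case. Fotakis, Kalavas and Psarros~\cite{FKP25} therefore proposed a query-driven model: the queries come from an unknown distribution, and a sample of them is used to choose a tree with a small expected visiting number. Their main theorem~\cite[Theorem~3.5]{FKP25} states that for ranges of dual VC dimension $D$, an $O(\log n)$-approximate tree can be found with probability $1-\delta$ from $O(n(D+\log(1/\delta)))$ samples in $O(n^3(D+\log(1/\delta)))$ time.

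Cubic preprocessing is a serious obstacle for a structure meant for large datasets. Moreover, any method that begins by comparing each sampled query with each point already spends quadratic time. We show that this comparison can be avoided, because the tree built from the earlier samples is good enough to process the later ones.

\subsection{Related work}
The algorithm of \cite{FKP25} computes a minimum spanning tree (MST), with each pair of points weighted by the number of samples that separate it. It then applies the conversion of Chazelle and Welzl~\cite{CW89} from spanning trees to partition trees, which loses a factor $O(\log n)$. Kalavas and Psarros~\cite{KP26} extend the approach to approximate spherical range counting, again in cubic time. Approximate distances speed up the MST step, as in the work of Har-Peled and Indyk~\cite{HI00}, whose embedding for $m$ lines in the plane takes $\tilde O(n+m+n^{2/3}m^{2/3})$ time.

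Grouping the points that sampled ranges fail to separate is an established idea. Csik\'os and Mustafa~\cite{CM26} use it, with a telescoping logarithmic potential, to find low-crossing paths for $m$ ranges in $\tilde O(mn+n^2)$ time. Dreier and Kuske~\cite{DK26} use sampled twin classes to find such paths in time near-linear in the number of incidences. Both bound the crossing number through shatter functions, not through the optimum of the instance. Our hierarchy of cells is a random quadtree in the Hamming cube. Chen, Jayaram, Levi and Waingarten~\cite{CJLW22} show that such quadtrees approximate the MST within $\tilde O(\log n)$, so following their result by the conversion of \cite{CW89} loses two logarithms. We lose only one, using the information-gain argument of Haussler, Kearns and Schapire~\cite{HKS94} as a tool.

Other work on adapting to a workload includes database cracking~\cite{IKM07}, where incoming queries refine the index, self-improving algorithms~\cite{ACCLMS11}, biased range trees~\cite{DHM08}, and learned trees for nearest neighbor search~\cite{KPW26}.

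\subsection{Our results}
We address the following question.
\begin{question}
How much time, and how many queries, does it take to learn a good partition tree?
\end{question}

A \emph{node test} tells whether a range contains, misses or cuts the subset of a node. It is the operation that a search performs at every node it visits. Our first contribution is a construction that accesses the samples only through such tests. The notation $\tilde O$ suppresses factors polylogarithmic in its argument.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:geom}]
For any $n$ points and any query distribution, fewer than $n$ samples and $O(n\log n)$ node tests and other operations suffice to build, with probability at least $1/2$, a partition tree whose expected visiting number is within $O(\log n)$ of the optimum. Including the tests, the time is $\tilde O(n)$ for halfplanes, disks, halfspaces in $\RR^3$ and axis-parallel boxes of fixed dimension. It is $O(n^2)$ for any ranges with constant-time membership tests. Success probability $1-1/\mathrm{poly}(n)$ costs only polylogarithmic factors.
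\end{theorem}

This reduces the cubic time of \cite{FKP25} to near-linear for these geometric ranges and to quadratic in general, and it removes the dependence on the VC dimension. The algorithm doubles the sample in each round and refines the tree accordingly. We bound the visits in a layer of the tree by the information that a query reveals about a random point of an optimal spanning path. A point carries at most $\log n$ bits, and all layers share this budget.

For unrestricted range spaces and constant failure probability, the bounds are essentially the best possible.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
An $O(\log n)$-approximation requires $\Omega(n)$ samples. It requires $\Omega(n\log n)$ tests if the samples are accessed by node tests, and $\Omega(n^2/\log^3 n)$ tests if they are accessed by membership tests.
\end{theorem}

More generally, we show that an $\alpha$-approximation has sample complexity $\Theta(n\log n/\alpha)$ for all $\alpha$ between a large constant times $\log n$ and $n^{1/3}$.

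Our second contribution concerns smaller factors. As remarked in \cite{FKP25}, applying uniform convergence directly to the visiting number gives a quadratic sample size. A rebalancing argument brings this down to near-linear.

\begin{theorem}[Informal version of Theorem~\ref{thm:eps}]
From $O(\eps^{-3}n\log^2 n)$ samples one can compute, in exponential time and with probability $1-1/\mathrm{poly}(n)$, a partition tree whose expected visiting number is within $1+\eps$ of the optimum.
\end{theorem}

For fixed $\eps$, this sample size is within a factor $O(\log n)$ of our lower bound. We do not obtain an $o(\log n)$-approximation in polynomial time.

Section~\ref{sec:prel} fixes the notation and the model. Section~\ref{sec:fast} gives the near-linear construction, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:eps} the $(1+\eps)$-approximation. Two standard arguments are proved in the appendices.

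\section{Preliminaries}\label{sec:prel}
Let $P$ be a set of $n\ge2$ points. We write $\log$ for the logarithm to base $2$ and $h$ for the binary entropy function. A range $q$ is identified with $q\cap P$, and $q(x)\in\{0,1\}$ indicates whether $x\in q$. The query distribution $\cD_Q$ is an arbitrary distribution on subsets of $P$. A range \emph{stabs} $S\subseteq P$ if it contains some but not all points of $S$.

A \emph{partition tree} is a rooted tree whose leaves are the points of $P$ and whose internal nodes have at least two children. For a node $v$, let $P_v$ be the set of leaves below it and $\deg(v)$ its number of children. We say that $q$ stabs $v$ if it stabs $P_v$. A search visits the root and the children of all stabbed nodes, so we put
\[
\zeta(T,q)=1+\sum_{v:\ q\text{ stabs }v}\deg(v),\qquad
\cost(T)=\EE_{q\sim\cD_Q}[\zeta(T,q)],\qquad \OPT=\min_T\cost(T).
\]
The minimum is over trees of all degrees and heights. Always $1\le\zeta(T,q)<2n$.

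For a spanning path $\Pi$ of $P$, let $\sigma(\Pi,q)$ count the edges of $\Pi$ stabbed by $q$, and define
\[
\kappa=1+\min_\Pi\EE_{q\sim\cD_Q}[\sigma(\Pi,q)]\in[1,n].
\]
\begin{lemma}[\cite{CW89}]\label{lem:cw}
If $\Pi$ lists the leaves of $T$ from left to right, then $1+\sigma(\Pi,q)\le\zeta(T,q)$ for every $q$. In particular, $\kappa\le\OPT$.
\end{lemma}
\begin{proof}
The lowest common ancestor of a stabbed pair is stabbed, and an internal node $v$ is the lowest common ancestor of exactly $\deg(v)-1$ consecutive pairs.
\end{proof}

Drawing a sample takes unit time and returns a handle to a range $q$. A \emph{membership test} returns $q(x)$ for one point $x$. A \emph{node test} on a set $S$ reports whether $S\subseteq q$, $S\cap q=\emptyset$, or $q$ stabs $S$. The algorithm of Section~\ref{sec:fast} applies node tests only to nodes of the tree being searched. The lower bounds allow them on arbitrary sets.

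The \emph{cells} of a sequence $Q$ of ranges are the classes of points that lie in exactly the same ranges of $Q$. Let $C_Q(x)$ be the cell of $x$. Given a distribution $\mu$ on $P$, we forecast the bit $q(x)$ by
\[
p^\mu_Q(x,q)=\frac{\mu(C_Q(x)\cap q)}{\mu(C_Q(x))},
\]
taken to be $1/2$ if the denominator vanishes. The \emph{loss} of a forecast $p\in[0,1]$ is $\lambda(p,1)=\log\frac1p$ if the bit is $1$, and $\lambda(p,0)=\log\frac1{1-p}$ if it is $0$. The next lemma is proved in Appendix~\ref{app:entropy}.

\begin{lemma}[cf.~\cite{HKS94}]\label{lem:entropy}
Let $e_\mu(t)=\EE[\lambda(p^\mu_Q(x,q),q(x))]$, where $x\sim\mu$, $Q\sim\cD_Q^t$ and $q\sim\cD_Q$ are independent. Then $e_\mu$ is nonincreasing and $\sum_{t\ge0}e_\mu(t)\le\log n$.
\end{lemma}

Throughout, $t_j=2^j-1$. If $a_0\ge a_1\ge\dots\ge0$ and $\sum_t a_t\le A$, then
\begin{equation}\label{eq:condense}
a_{t_j}\le A/2^j\qquad\text{and}\qquad\sum_{j\ge0}2^ja_{t_j}\le2A.
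\end{equation}
The second bound holds because $2^ja_{t_j}\le2\sum_{2^{j-1}\le t<2^j}a_t$ for $j\ge1$.

\section{Near-Linear Construction}\label{sec:fast}
Our tree is obtained from the cells of longer and longer prefixes of the sample. A cell may break into many smaller cells at once, so we first explain how to join these by a binary tree. We then bound the cost of the resulting tree and show how to compute it.

\subsection{Connectors}
\begin{definition}
Let $C_1,\dots,C_k$ be a partition of $C\subseteq P$ into nonempty sets. A \emph{connector} for this partition is a tree with leaves $C_1,\dots,C_k$ in which each internal node has two children and each $C_i$ has depth at most
\[
2+\log\min\{k,\ |C|/|C_i|\}.
\]
For a node $v$ of the connector, $P_v$ is the union of the sets below it.
\end{definition}

The first term of the minimum will control the number of stabbed nodes, and the second the height of the whole tree. For $k=1$ the connector is a single node.

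\begin{lemma}\label{lem:connector}
A connector always exists. Given the sizes $|C_i|$ and a table of $\lfloor\log i\rfloor$ for $i\le n$, it can be computed in $O(k)$ time.
\end{lemma}
\begin{proof}
We use the construction behind Kraft's inequality. Let $\ell_i=2+\lfloor\log\min\{k,|C|/|C_i|\}\rfloor$. Then $2^{-\ell_i}\le\frac12(1/k+|C_i|/|C|)$, so $\sum_i2^{-\ell_i}\le1$. Place $C_i$ on level $\ell_i$. Going from the deepest level to level $1$, join the trees of the current level in pairs and move them up one level. An unpaired tree moves up without a new root. By induction, level $\ell$ holds $\lceil\sum_{i:\ell_i\ge\ell}2^{\ell-\ell_i}\rceil$ trees when it is reached. Hence level $0$ holds one tree, in which $C_i$ has depth at most $\ell_i$. There are $k-1$ joins and $O(1+\log k)$ levels.
\end{proof}

The following lemma converts forecasting loss into a bound on stabbed nodes.

\begin{lemma}\label{lem:loss}
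Let $W\subseteq C$ meet every $C_i$, let $q$ be a range, and let $p\in[0,1]$. The number of internal nodes $v$ of a connector such that $q$ stabs $P_v\cap W$ is at most $5\sum_{x\in W}\lambda(p,q(x))$.
\end{lemma}
\begin{proof}
By complementing $q$ and replacing $p$ with $1-p$ if necessary, assume $p\le1/2$. Let $L$ be the sum of the losses and let $a=|W\cap q|$. If $a=0$ no node is counted, and if $p=0<a$ then $L=\infty$. So assume $p>0$. Every loss is at least $p$ and $|W|\ge k$, which gives $pk\le L$. Also $a\log(1/p)\le L$.

An internal node has a depth $\ell$ with $2^\ell\le2k$. At most $\min\{2^\ell,a\}$ nodes of depth $\ell$ are counted, since their sets are disjoint and each meets $W\cap q$. The depths with $2^\ell\le pk$ contribute at most $2pk\le2L$ in total. There are at most $\log(1/p)+2\le3\log(1/p)$ other depths, and they contribute at most $3a\log(1/p)\le3L$.
\end{proof}

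\subsection{Refinement Trees}
Let $\rho=\lfloor\log n\rfloor$, and let $q_1,\dots,q_{t_\rho}$ be independent samples from $\cD_Q$. Note that $t_\rho<n$. Let $\cA_j$ be the partition of $P$ into the cells of $(q_1,\dots,q_{t_j})$, so that $\cA_0=\{P\}$.

\begin{definition}
For $0\le s\le\rho$, the \emph{refinement tree} $T_s$ consists of layers $0,\dots,s-1$ followed by a bottom layer. In layer $j$, a connector joins each cell of $\cA_j$ to the cells of $\cA_{j+1}$ inside it. In the bottom layer, a connector joins each cell of $\cA_s$ to its individual points.
\end{definition}

The terms $\log(|C|/|C_i|)$ telescope along a path from the root. Hence $T_s$ is a binary partition tree of height at most $\log n+2(s+1)\le5\log n$.

The bottom layer will be governed by
\[
U_s=\EE_{q\sim\cD_Q}\Big[\sum_{C\in\cA_s}|C|\cdot h\Big(\frac{|C\cap q|}{|C|}\Big)\Big],
\]
which is a function of the samples. Since $h$ is concave, $U_0\ge U_1\ge\dots\ge U_\rho$ for every outcome of the samples. Moreover, $\EE[U_s]=n\,e_\nu(t_s)$, where $\nu$ is uniform on $P$. Lemma~\ref{lem:entropy} and \eqref{eq:condense} give
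\begin{equation}\label{eq:U}
\EE[U_s]\le\frac{n\log n}{2^s}\qquad\text{and}\qquad\sum_{s=0}^{\rho}2^s\,\EE[U_s]\le2n\log n.
\end{equation}

The central lemma says that all the other layers together cost $O(\kappa\log n)$.

\begin{lemma}\label{lem:key}
There is a random variable $Z\ge0$ with $\EE[Z]\le251\,\kappa\log n$ such that
\[
\cost(T_s)\le Z+10\,U_s\qquad\text{for all }0\le s\le\rho.
\]
\end{lemma}
\begin{proof}
Fix a path $\Pi=(x_1,\dots,x_n)$ attaining the minimum in the definition of $\kappa$. It is used only in the analysis. The \emph{breakpoints} of a range $q$ are
\[
B(q)=\{x_1\}\cup\{x_i:\ i\ge2,\ q(x_i)\ne q(x_{i-1})\}.
\]
Since $\EE|B(q)|=\kappa$, the formula $\mu(x)=\Pr_{q\sim\cD_Q}[x\in B(q)]/\kappa$ defines a distribution on $P$. Fix the samples and let $q\sim\cD_Q$ be a fresh query. We count the stabbed nodes of $T_s$ in three groups.

\emph{The bottom layer.} Apply Lemma~\ref{lem:loss} to each $C\in\cA_s$ with $W=C$ and $p=|C\cap q|/|C|$. The losses sum to $|C|h(p)$, so the expected number of stabbed nodes in this layer is at most $5U_s$.

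\emph{Nodes containing a breakpoint of $q$.} Each point lies in at most $5\log n$ internal nodes. The expected number of internal nodes that meet $B(q)$ is therefore at most $5\kappa\log n$.

\emph{The remaining nodes.} For $0\le j<\rho$, put $W_j=\bigcup_{i\le t_{j+1}}B(q_i)$. This set contains $x_1$. For $x\in P$, let $w(x)$ be the last point of $W_j$ that does not come after $x$ on $\Pi$. None of $q_1,\dots,q_{t_{j+1}}$ stabs an edge of the subpath from $w(x)$ to $x$, so this subpath lies in a single cell of $\cA_{j+1}$. In particular, $W_j$ meets every cell of $\cA_{j+1}$.

Let $v$ be an internal node of a connector in layer $j$, stabbed by $q$, with $P_v\cap B(q)=\emptyset$. The set $P_v$ is a union of cells of $\cA_{j+1}$. So for each $x\in P_v$, the subpath from $w(x)$ to $x$ lies in $P_v$ and contains no breakpoint of $q$, whence $q(w(x))=q(x)$. It follows that $q$ stabs $P_v\cap W_j$.

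Now let $p_j(x,q)$ be any forecast that, as a function of $x$, is constant on each cell of $\cA_j$. Apply Lemma~\ref{lem:loss} to each $C\in\cA_j$ with $W=W_j\cap C$. The expected number of remaining nodes in layer $j$ is then at most
\[
Y_j=5\sum_{i=1}^{t_{j+1}}\ \sum_{x\in B(q_i)}\EE_{q\sim\cD_Q}\big[\lambda(p_j(x,q),q(x))\big].
\]

It remains to choose $p_j$ and average over the samples. Lemma~\ref{lem:entropy} needs the point $x$ to be independent of the ranges behind the forecast, whereas $B(q_i)$ depends on $q_i$. We resolve this with a median. Fix three disjoint subsets $I_1,I_2,I_3$ of $\{1,\dots,t_j\}$, each of size $\lfloor t_j/3\rfloor$, let $Q_c=(q_i)_{i\in I_c}$, and set
\[
p_j(x,q)=\operatorname{median}\big\{p^\mu_{Q_1}(x,q),\ p^\mu_{Q_2}(x,q),\ p^\mu_{Q_3}(x,q)\big\}.
\]
This is constant on each cell of $\cA_j$. Every index $i$ lies outside two of the three subsets, say $I_a$ and $I_b$. The median lies between the two corresponding forecasts, and the loss for a fixed bit is monotone in the forecast. Thus
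\[
\lambda(p_j(x,q),q(x))\le\lambda(p^\mu_{Q_a}(x,q),q(x))+\lambda(p^\mu_{Q_b}(x,q),q(x)).
\]
For $c\in\{a,b\}$, the range $q_i$ is independent of $(Q_c,q)$, and so
\[
\EE\Big[\sum_{x\in B(q_i)}\lambda(p^\mu_{Q_c}(x,q),q(x))\Big]
=\sum_{x:\,\mu(x)>0}\kappa\,\mu(x)\,\EE\big[\lambda(p^\mu_{Q_c}(x,q),q(x))\big]
=\kappa\,e_\mu(\lfloor t_j/3\rfloor).
\]
As $t_{j+1}<2^{j+1}$, we get $\EE[Y_j]\le20\kappa\,2^je_\mu(\lfloor t_j/3\rfloor)$. By Lemma~\ref{lem:entropy}, the sequence $t\mapsto e_\mu(\lfloor t/3\rfloor)$ is nonincreasing and has sum at most $3\log n$. Hence \eqref{eq:condense} yields $\sum_{j<\rho}\EE[Y_j]\le120\,\kappa\log n$.

Every stabbed node has two children, so the lemma holds with $Z=1+10\kappa\log n+2\sum_{j<\rho}Y_j$.
\end{proof}

\begin{corollary}\label{cor:few}
For $1\le m\le n$, the tree $T_{\lfloor\log m\rfloor}$ uses fewer than $m$ samples and has expected cost at most $(251\kappa+20n/m)\log n$. Consequently, for $\alpha\ge1100\log n$, fewer than $\lceil80\,n\log n/\alpha\rceil$ samples give cost at most $\alpha\cdot\OPT$ with probability at least $1/2$.
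\end{corollary}
\begin{proof}
The first claim combines Lemma~\ref{lem:key} with \eqref{eq:U}. For $m=\lceil80\,n\log n/\alpha\rceil$ the bound is at most $\alpha\kappa/2\le\alpha\cdot\OPT/2$, and Markov's inequality applies.
\end{proof}

\subsection{Computing a Refinement Tree}
Algorithm~\ref{alg:build} uses $T_s$ to process the $2^s$ samples needed for $T_{s+1}$. By Corollary~\ref{cor:few}, about $n/\kappa$ samples are enough. Since $\kappa$ is unknown, the algorithm stops when a fixed budget of work runs out.

\begin{algorithm}[ht]
\caption{Build Refinement Tree}\label{alg:build}
\begin{algorithmic}[1]
\STATE \textbf{Input:} pointset $P$, sampling access to $\cD_Q$
\STATE build $T_0$; \ $\cA\gets\{P\}$; \ $\mathit{work}\gets0$
\FOR{$s=0,\dots,\rho-1$}
  \FOR{$i=t_s+1,\dots,t_{s+1}$}
    \STATE draw $q_i$ and search $T_s$ with it
    \STATE $L\gets$ the union, over $C\in\cA_s$, of the smaller of $C\cap q_i$ and $C\setminus q_i$
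    \STATE split each class of $\cA$ into its parts inside and outside $L$
    \STATE $\mathit{work}\gets\mathit{work}+\zeta(T_s,q_i)+|L|$
    \STATE \textbf{if} $\mathit{work}>1100\,n\log n$ \textbf{then return} $T_s$
  \ENDFOR
  \STATE $\cA_{s+1}\gets\cA$; \ replace the bottom layer of $T_s$ to obtain $T_{s+1}$
\ENDFOR
\STATE \textbf{return} $T_\rho$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:run}
Algorithm~\ref{alg:build} draws fewer than $n$ samples and performs $O(n\log n)$ node tests and other operations. With probability at least $1/2$, its output has cost at most $1100\,\kappa\log n$.
\end{lemma}
\begin{proof}
Inside each $C\in\cA_s$, the set $L$ agrees with $q_i$ or with its complement. As $\cA$ refines $\cA_s$, splitting by $L$ is the same as splitting by $q_i$. So the algorithm does compute the partitions $\cA_s$ and the trees $T_s$.

We store $|P_v|$ at each node and mark the nodes that correspond to cells of $\cA_s$. A cell that is not stabbed contributes nothing to $L$. If a cell $C$ is stabbed, its node is visited, and the visited unstabbed nodes below it partition $C$ into sets inside or outside $q_i$. Their stored sizes identify the smaller side, which we list by traversing the corresponding subtrees. Standard partition refinement~\cite{PT87} then splits $\cA$ in $O(1+|L|)$ time, by moving each point of $L$ from its class to a new companion class. One sample thus takes $O(\zeta(T_s,q_i)+|L|)$ operations. The budget is exceeded by at most $3n$, and each of the at most $\rho+1$ trees is built in $O(n)$ time by Lemma~\ref{lem:connector}. This proves the time bound.

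To bound the cost, consider the process without a budget. Since $\min\{p,1-p\}\le h(p)$, and the samples of round $s$ are independent of $T_s$, each of them adds expected work at most
\begin{equation}\label{eq:work}
\EE[\cost(T_s)+U_s]\le251\,\kappa\log n+11\,\EE[U_s].
\end{equation}
Let $r=\lfloor\log(n/\kappa)\rfloor$, so that $0\le r\le\rho$. By \eqref{eq:U}, the expected work of rounds $0,\dots,r-1$ is at most
\[
251\cdot2^r\kappa\log n+22\,n\log n\le273\,n\log n.
\]
By Markov's inequality, these rounds fit in the budget with probability at least $3/4$. In that case the output is some $T_s$ with $s\ge r$, whose cost is at most $Z+10U_s\le Z+10U_r$. Since $2^r>n/(2\kappa)$, we have $\EE[Z+10U_r]\le271\,\kappa\log n$. So $Z+10U_r\le1100\,\kappa\log n$ with probability at least $3/4$, and a union bound finishes the proof.
\end{proof}

To raise the success probability we repeat the algorithm and compare the outputs. The comparison is proved in Appendix~\ref{app:select}.

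\begin{lemma}\label{lem:select}
Given $k$ partition trees and $\delta\in(0,1)$, let $M=\lceil12n\ln(2k/\delta)\rceil$. Using at most $M$ samples, at most $kM$ searches, and $O(kM)$ node tests and other operations in total, we can select a tree whose cost, with probability at least $1-\delta$, is at most six times the least of the $k$ costs.
\end{lemma}

Combining the two lemmas gives our main theorem.

\begin{theorem}\label{thm:main}
Let $P$ be a set of $n$ points, let $\cD_Q$ be any distribution of ranges, and let $\delta\in(0,1/2]$. From $O(n\log(1/\delta))$ samples we can compute a binary partition tree $\tilde T$ of height $O(\log n)$ such that, with probability at least $1-\delta$,
\[
\cost(\tilde T)=O(\kappa\log n)=O(\log n\cdot\OPT).
\]
The computation takes $O(n\log(n/\delta)\log(1/\delta))$ node tests and other operations. With membership tests alone it takes $O(n^2\log^2(1/\delta))$ time. All hidden constants are absolute.
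\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:build} independently $k=\lceil\log(2/\delta)\rceil$ times. By Lemma~\ref{lem:run}, some output has cost at most $1100\,\kappa\log n$ with probability at least $1-\delta/2$. Apply Lemma~\ref{lem:select} with failure probability $\delta/2$, for which $M=O(n\log(1/\delta))$. In total we use at most $kn+M$ samples and $O(kn\log n+kM)$ operations, and $\kappa\le\OPT$ by Lemma~\ref{lem:cw}.

With membership tests, a whole search takes $O(n)$ time: evaluate the range on every point and classify the nodes from the leaves upwards. There are at most $k(n+M)$ searches.
\end{proof}

The construction also works without a separate training phase. Drop the budget, let the samples be the actual queries, and keep $T_\rho$ once it is built. By \eqref{eq:U} and \eqref{eq:work}, for every $N$ the first $N$ queries are then answered, each as a list of subtrees, with $O((n+N\cdot\OPT)\log n)$ expected node tests and other operations, including all rebuilding.

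\subsection{Geometric Ranges}
For several common families, node tests take polylogarithmic time on a real RAM.

\begin{corollary}\label{cor:geom}
For constant $\delta$, the tree of Theorem~\ref{thm:main} can be computed in total time
\begin{enumerate}
\item $O(n\log^3n)$ for halfplanes and disks in $\RR^2$ and for halfspaces in $\RR^3$;
\item $O(n\log^{d+1}n)$ for axis-parallel boxes in $\RR^d$, for fixed $d\ge2$.
\end{enumerate}
For $\delta=1/\mathrm{poly}(n)$, these bounds grow by a factor $O(\log n)$.
\end{corollary}
\begin{proof}
One run builds $O(\log n)$ trees, each with $\sum_v|P_v|=O(n\log n)$. We attach a test structure to every node of every tree. If such a structure takes time $a$ per point to build and time $b$ per test, the run takes $O(an\log^2n+bn\log n)$ time.

A node test for a halfspace in $\RR^3$ amounts to two extreme-point queries. The convex hull and its Dobkin--Kirkpatrick hierarchy~\cite{DK90} give $a,b=O(\log n)$. Halfplanes are a special case, and disks become halfspaces under the lifting $(x,y)\mapsto(x,y,x^2+y^2)$. For boxes, a range tree~\cite{BCKO08} computes $|P_v\cap q|$ with $a=O(\log^{d-1}n)$ and $b=O(\log^dn)$. For $\delta=1/\mathrm{poly}(n)$ there are $O(\log n)$ runs, and the selection step makes $O(n\log^2n)$ tests.
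\end{proof}

\section{Lower Bounds}\label{sec:lower}
Call a randomized algorithm \emph{$\alpha$-approximate} if, for every distribution on the subsets of $P$, it returns a tree of cost at most $\alpha\cdot\OPT$ with probability at least $1/2$. Our hard distributions hide a random coloring of $P$, most of which can be read off from any good tree.

Fix a left-to-right leaf order for each partition tree. Given a coloring of $P$, a \emph{change} is a pair of consecutive leaves with different colors.

\begin{lemma}\label{lem:count}
Let $\chi:P\to\{1,\dots,k\}$ be uniformly random, and let $T_\chi$ be a tree that is determined by $\chi$ and takes at most $\Lambda$ different values. For every $g\ge0$, the probability that $T_\chi$ has at most $g$ changes under $\chi$ is at most $\Lambda\,2^nk^{g+1-n}$.
\end{lemma}
\begin{proof}
For a fixed tree, such a coloring is specified by the positions of its changes and the colors of its at most $g+1$ runs. This leaves at most $2^nk^{g+1}$ of the $k^n$ colorings.
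\end{proof}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and let $1\le\alpha\le n^{1/3}$. In the worst case, an $\alpha$-approximate algorithm needs
\begin{enumerate}
\item $\Omega(n\log n/\alpha)$ samples, even if each sample is revealed completely;
\item $\Omega(n\log n)$ tests, if it accesses the samples only by node tests;
\item $\Omega(n^2/(\alpha\log^2n))$ tests, if it accesses the samples only by membership tests.
\end{enumerate}
The last two bounds hold however many samples are drawn.
\end{theorem}
\begin{proof}
In each case we show that an algorithm with smaller resources succeeds with probability below $1/2$ on average over a random coloring $\chi$, and hence for some $\chi$.

For the first two claims, let $k=\lceil\sqrt n\rceil$ and $\gamma=8\alpha/n$. With probability $\gamma$ a query is \emph{active} and equals $\chi^{-1}(A)$ for a uniformly random set $A$ of colors. Otherwise it is empty. In a binary tree with one subtree per nonempty color class, at most $k-1$ nodes can be stabbed. Thus $\OPT\le1+2\gamma k\le2$. Each change is stabbed with probability $\gamma/2$, so by Lemma~\ref{lem:cw} a tree with more than $n/2$ changes costs more than $\gamma n/4=2\alpha$. A successful output therefore has at most $n/2$ changes.

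Condition on the coins of the algorithm, on which samples are active, and on their sets $A$. All of these are independent of $\chi$, and the output is now a function of $\chi$. If it takes at most $n^{n/8}$ values, then Lemma~\ref{lem:count} bounds the success probability by
\[
n^{n/8}\,2^n\,k^{1-n/2}\le2^n\,n^{1/2-n/8}=o(1).
\]
Suppose the algorithm draws at most $n\log n/(256\alpha)$ samples. By Markov's inequality, with probability at least $3/4$ at most $(\log n)/8$ of that many samples are active. Each active sample reveals $n$ bits, so in this event the output takes at most $n^{n/8}$ values. The success probability is at most $1/4+o(1)$, which proves the first claim. If the algorithm makes at most $(n\log n)/16$ node tests, it has at most $3^{(n\log n)/16}\le n^{n/8}$ possible outputs. This proves the second claim.

For the third claim, let $k=\lfloor n/(\alpha\log^2n)\rfloor$, so that $20\le k\le n/4$. A query is $\chi^{-1}(c)$ for a uniformly random color $c$. A balanced binary tree over the color classes shows that $\OPT\le1+2\lceil\log k\rceil\le2\log n$. Each change is stabbed with probability $2/k$. So a tree with more than $g=n/\log n$ changes costs more than $2g/k\ge2\alpha\log n$ and is unsuccessful.

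Suppose the algorithm makes at most $N=\lfloor nk/20\rfloor$ membership tests. Condition on its coins and on the colors $c$ of the samples. Each test then asks whether $\chi(x)=c$. After one positive answer for $x$, all later answers for $x$ are determined, and we omit them. The remaining answers, padded with zeros, form a string of $N\ge n$ bits with at most $n$ ones, and this string determines the output. Hence $\Lambda\le(eN/n)^n\le(ek/20)^n$. Since $k^g\le2^n$, Lemma~\ref{lem:count} bounds the success probability by $k(e/5)^n=o(1)$.
\end{proof}

Together with Corollary~\ref{cor:few}, this shows that the sample complexity of $\alpha$-approximation is $\Theta(n\log n/\alpha)$ whenever $1100\log n\le\alpha\le n^{1/3}$.

\section{Approaching the Optimal Visiting Number}\label{sec:eps}
We now set running time aside and remove the factor $\log n$. The stabbing probability of a set $S$ can be estimated, for all $S$ at once, with a small relative error plus an additive error proportional to $|S|$. The additive error of a tree is then governed by
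\[
\Gamma(T)=\sum_v\deg(v)\,|P_v|.
\]
This quantity may be quadratic in $n$, but every tree is close to one for which it is near-linear. The proof is in the spirit of depth reduction for formulas~\cite{BCE95} and search trees~\cite{EK04}.

\begin{lemma}\label{lem:balance}
Let $T$ be a partition tree on $N$ points and let $\Delta\ge1$ be an integer. There is a partition tree $T'$ on the same points with $\Gamma(T')\le(2\Delta+2)N\log N$ and
\[
\zeta(T',q)-1\le(1+3/\Delta)\,(\zeta(T,q)-1)\qquad\text{for every range }q.
\]
\end{lemma}
\begin{proof}
Say that $q$ \emph{uses} an edge if it stabs the upper endpoint. Then $\zeta-1$ is the number of used edges. We argue by induction on $N$, the case $N=1$ being trivial.

For $N\ge2$, the nodes with more than $N/2$ points form a path $v_1,\dots,v_\ell$ of internal nodes starting at the root. List the subtrees that hang from this path as $H_1,\dots,H_b$, in order of the depth of their parents. Each has at most $N/2$ points, and at least one hangs from each $v_i$. We first form an intermediate tree, which consists of a path called the \emph{cap} and of subtrees called \emph{pieces} attached to it.

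If $b\le\Delta$, the cap is the whole path and the pieces are $H_1,\dots,H_b$. Otherwise, let $v_j$ be the parent of $H_\Delta$, and note that $j\le\Delta$. The cap is $v_1,\dots,v_j$, and $H_1,\dots,H_\Delta$ stay in place as pieces. Cut the list $H_{\Delta+1},\dots,H_b$ greedily into consecutive groups of at most $N/2$ points. Two neighboring groups together have more than $N/2$ points, so there are at most three groups. For each group $G$, form $T|_G$ from $T$ by deleting all nodes with no point of $G$ below them and suppressing the nodes left with one child. Attach each $T|_G$ to $v_j$ as a piece, by a \emph{new} edge. In both cases the cap nodes keep their point sets, their degrees sum to at most $2\Delta+2$, and each piece has at most $N/2$ points.

We claim that the edges that are not new map injectively to edges of $T$, with used edges going to used edges. Edges outside the trees $T|_G$ map to themselves. An edge of $T|_G$ comes from a downward path of $T$, and we map it to the first edge of that path. The set at the upper endpoint can only grow, so used edges stay used. Distinct edges of one $T|_G$ have distinct images. If the image enters or lies in some $H_i$, then $H_i$ belongs to $G$, so nothing else has this image. If the image is $v_iv_{i+1}$, then $v_i$ has at least two children in $T|_G$. So $G$ contains a subtree hanging from $v_i$ and a subtree hanging lower. This forces $i\ge j$, so the image is not an edge of the cap. It also holds for at most one group, since the groups are consecutive. The claim follows.

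Let $y$ count the used edges that leave cap nodes and are not new, and let $z$ count the used edges inside pieces. By the claim, $y+z\le\zeta(T,q)-1$. New edges are used only if $v_j$ is stabbed. In that case the whole cap is stabbed and $y\ge\Delta$. So at most $3y/\Delta$ new edges are used.

Obtain $T'$ by applying the induction hypothesis to every piece. Then $\zeta(T',q)-1\le(1+3/\Delta)(y+z)$. The cap contributes at most $(2\Delta+2)N$ to $\Gamma(T')$, and the pieces contribute at most $(2\Delta+2)N\log(N/2)$.
\end{proof}

\begin{theorem}\label{thm:eps}
Let $P$ be a set of $n$ points, let $\cD_Q$ be any distribution of ranges, and let $\eps,\delta\in(0,1)$. From
\[
m=O\Big(\frac{n\log^2n}{\eps^3}+\frac{n\log(1/\delta)}{\eps^2}\Big)
\]
samples we can compute, with $O(n3^n+nm2^n)$ membership tests and arithmetic operations, a partition tree $\tilde T$ such that $\cost(\tilde T)\le(1+\eps)\OPT$ with probability at least $1-\delta$.
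\end{theorem}
\begin{proof}
Let $\eta=\eps/6$. For nonempty $S\subseteq P$, let $f(S)$ be the probability that a query stabs $S$, and let $\hat f(S)$ be the fraction of the samples that stab it. Put
\[
L_S=|S|\ln(2n)+\ln(2/\delta),\qquad r(S)=\frac{2L_S}{\eta m}.
\]
By Bernstein's inequality, with probability at least $1-2e^{-L_S}$,
\[
|\hat f(S)-f(S)|\le\sqrt{\frac{2f(S)L_S}{m}}+\frac{2L_S}{3m}\le\eta f(S)+r(S).
\]
The failure probabilities sum to $\delta\sum_{k\ge1}\binom nk(2n)^{-k}\le\delta$. Assume from now on that the inequality holds for all $S$. Then $g=\hat f+r$ satisfies $(1-\eta)f\le g\le(1+\eta)f+2r$. We output a tree $\tilde T$ that minimizes the penalized empirical cost
\[
\Psi(T)=1+\sum_v\deg(v)\,g(P_v).
\]

Apply Lemma~\ref{lem:balance} to an optimal tree with $\Delta=\lceil3/\eta\rceil$. This gives a tree $T'$ with $\cost(T')\le(1+\eta)\OPT$ and $\Gamma(T')=O(\eta^{-1}n\log n)$. Its degrees sum to less than $2n$, so for $m$ as stated, with a sufficiently large constant,
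\[
2\sum_{v\in T'}\deg(v)\,r(P_v)\le\frac{4}{\eta m}\big(\Gamma(T')\ln(2n)+2n\ln(2/\delta)\big)\le\eta.
\]
Since $\OPT\ge1$, we obtain
\[
(1-\eta)\,\cost(\tilde T)\le\Psi(\tilde T)\le\Psi(T')\le(1+\eta)\,\cost(T')+\eta\le\big((1+\eta)^2+\eta\big)\OPT.
\]
As $\eta\le1/6$, this implies $\cost(\tilde T)\le(1+5\eta)\OPT\le(1+\eps)\OPT$.

All values of $g$ can be computed with $O(nm2^n)$ operations. Let $F(S,k)$ be the least value of $\sum_v\deg(v)g(P_v)$ over forests of $k$ trees whose leaf sets partition $S$. Then $F(\{x\},1)=0$, and for $|S|\ge2$,
\begin{align*}
F(S,k)&=\min_{\emptyset\ne A\subsetneq S}\big(F(A,1)+F(S\setminus A,k-1)\big)\qquad(2\le k\le|S|),\\
F(S,1)&=\min_{2\le k\le|S|}\big(k\,g(S)+F(S,k)\big),
\end{align*}
where $F(S,k)=\infty$ for $k>|S|$. Evaluating these recurrences in order of increasing $|S|$ finds $\tilde T$ with $O(n3^n)$ operations.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
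\begin{proof}
Let $x\sim\mu$ and $q_1,q_2,\ldots\sim\cD_Q$ be independent, and let $X_i=(q_i,q_i(x))$. Write $H$ for Shannon entropy and $I$ for mutual information. Given $X_1,\dots,X_t$ and $q_{t+1}$, the law of $x$ is $\mu$ conditioned on a cell of $Q=(q_1,\dots,q_t)$. So $p^\mu_Q(x,q_{t+1})$ is the conditional probability that $q_{t+1}(x)=1$, and
\[
e_\mu(t)=H\big(q_{t+1}(x)\mid q_{t+1},X_1,\dots,X_t\big).
\]
For $t\ge1$, removing $X_1$ from the conditioning cannot decrease this entropy. The result equals $e_\mu(t-1)$, because the ranges are independent and identically distributed. Hence $e_\mu$ is nonincreasing.

The range $q_{t+1}$ is independent of $(x,X_1,\dots,X_t)$, and the bit $q_{t+1}(x)$ is determined by $x$ and $q_{t+1}$. Therefore $e_\mu(t)=I(x;X_{t+1}\mid X_1,\dots,X_t)$. By the chain rule, for every $m$,
\[
\sum_{t<m}e_\mu(t)=I(x;X_1,\dots,X_m)\le H(x)\le\log n.\qedhere
\]
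\end{proof}

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}
\begin{proof}
Feed the same sequence of fresh samples to each tree $T$. Let $V_t$ be the total number of nodes of $T$ visited by the first $t$ samples, and stop at the first index $N(T)$ with $V_{N(T)}\ge M$. Each search visits between $1$ and $2n$ nodes, and $M\ge2n$. So $N(T)\le M$, and at most $2M$ nodes of $T$ are visited. We select a tree with the largest $N(T)$.

Fix $T$ and let $c=\cost(T)$. The variable $V_t/(2n)$ is a sum of $t$ independent variables in $[0,1]$, and $\EE[V_t]=tc$. For $t=\lfloor M/(2c)\rfloor$ we have $\EE[V_t]\le M/2$, and the Chernoff bound gives $\Pr[V_t\ge M]\le e^{-M/(12n)}$. For $t=\lceil2M/c\rceil\le3M/c$ we have $\EE[V_t]\ge2M$, and it gives $\Pr[V_t<M]\le e^{-M/(8n)}$.

By a union bound, with probability at least $1-2ke^{-M/(12n)}\ge1-\delta$, all $k$ trees satisfy
\[
\frac{M}{2\,\cost(T)}<N(T)\le\frac{3M}{\cost(T)}.
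\]
In this event, the tree with the largest $N(T)$ costs at most six times as much as any other.
\end{proof}

\end{document}
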